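\documentclass[11pt]{article}
\usepackage{times}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\huge Exponentially Many Switching Reputations for Competing Online Sellers under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market of online sellers, each of whom directs a bounded extra effort to advertising or to processing, as in the stochastic Nerlove-Arrow model of Bradonji\'c, Causley and Cohen. In that model the price is a given function of reputation, and a seller is asserted to have one reputation at which she should switch. We let the price depend on her rank among a continuum of competitors, through any smooth positive function with positive slope. Stationary equilibria always exist, and they have at most one switching reputation when the noise $\sigma$ is large. As $\sigma\to0$, the equilibrium price converges to an explicit curve on a band of reputations. Suppose that this band ends below the highest reputation that advertising can sustain, as it always does without mean reversion. We prove that for small $\sigma$ every stationary equilibrium is bang-bang with a finite number $N$ of switching reputations, and that $\sigma^2\ln N$ converges to an explicit positive constant. For the price $A+CY$ at rank $Y$, discount rate $\rho$ and no mean reversion,
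\[
N=(1+C/A)^{(2+o(1))/(3\rho\sigma^2)} .
\]
When the band reaches the highest sustainable reputation, a corresponding law holds away from its upper end, except possibly for one borderline value of the price premium.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A seller on a site such as Amazon or eBay can spend her spare capacity in two ways. She can advertise and look after past customers, which raises her reputation. Or she can process orders faster, which brings in revenue now and lets her reputation slip. Bradonji\'c, Causley and Cohen~\cite{BCC} describe this choice by a stochastic version~\cite{Sethi,Raman} of the Nerlove-Arrow model~\cite{NA}. Their thesis is that there is one optimal reputation, with advertising below it and processing above it, so that a seller's behavior can be predicted from her score. They construct such a solution for a reduced model and observe it numerically for the full one.

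Their seller has many competitors, and her price $A+CY$ is linear in a quantity $Y$ which they call market share. However, $Y$ is a fixed function of her own reputation, so the competitors never enter the equations. This matters for the thesis. If all sellers steer to the same reputation and the noise is small, any one of them can pass nearly all the others at almost no cost. What do sellers do when $Y$ is their actual standing in the market?

We keep the dynamics, the payoff and the absorbing boundary of~\cite{BCC}, and take $Y$ to be the fraction of sellers with a lower reputation. For large noise there is still at most one switching point (Theorem~\ref{thm:large}). For small noise the optimal reputation is replaced by a band $[0,x^*]$, on which we find the limiting price (Theorem~\ref{thm:band}). By analogy with all-pay auctions~\cite{BKV}, one expects the sellers in this band to be exactly indifferent and to use an intermediate effort. Our main result, Theorem~\ref{thm:main}, shows that they do not. When the band ends below the highest sustainable reputation, every stationary equilibrium cuts it into finitely many alternating intervals of full advertising and full processing, and their number $N$ satisfies
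\[
\lim_{\sigma\to0}\sigma^2\ln N=\frac23\int_0^{x^*}(1-\kappa s)\,ds ,
\]
where $\kappa$ is the rate of mean reversion. The theorem also says where the switching points lie.

Earlier results for a single agent point toward one threshold. Gu\'erin, Mata, Renaud and Roch~\cite{GMRR} obtain one for withdrawals from a diffusion at a bounded rate. Arcaklioglu and Eksin~\cite{AE} show that a single operating level is optimal in the fluid limit of a seller's problem with an exponentially weighted score. Our market is a mean field game~\cite{HMC,LL}. Rewards based on rank have been treated in that setting by Bayraktar and Zhang~\cite{BZ1,BZ2}, who rank the players at a terminal time, and by Nutz and Zhang~\cite{NZ}, whose players choose stopping times. Light and Weintraub~\cite{LW} study a mean field model of seller reputation. We do not know of an earlier mean field game in which the number of free boundaries is shown to grow exponentially as the noise vanishes.

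Two ideas come from elsewhere. A price schedule which just compensates sellers for maintaining each level of reputation goes back to Shapiro~\cite{Shapiro}. Inside the band, our equations resemble a relay system near a second order sliding mode, with reputation in the role of time. Johansson, Barabanov and \AA str\"om~\cite{JBA} found the exponential envelope of such oscillations for linear relay systems, including the factor $1/3$ that appears here. The work in the present setting is to show that every equilibrium is forced close to the sliding mode, that none lies on it, and that the two ends of the band can be controlled.

Section~\ref{sec:model} defines the market and treats existence and large noise. Section~\ref{sec:price} rescales the Hamilton-Jacobi-Bellman (HJB) equation, gives the limiting price, and introduces a reduced model with a Lyapunov function. The switching points are counted in Section~\ref{sec:switch}, and Section~\ref{sec:conclusion} lists what remains open. The a priori bounds and the analysis of the ends of the band are in the Appendices.

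\section{Rank Based Market Share Mechanism}
\label{sec:model}

Throughout, we fix a discount rate $\rho>0$, a rate of mean reversion $\kappa\ge0$, a capacity $\epsilon\in(0,1)$, and a function
\begin{equation}
\label{eq:phi}
\varphi\in C^3[0,1],\qquad \varphi(0)>0,\qquad \varphi'>0\ \text{ on }[0,1].
\end{equation}
A seller of rank $Y$ receives the price $\varphi(Y)$. The choice in~\cite{BCC} is $\varphi(Y)=A+CY$ with $A,C>0$. We write
\[
D=\frac{\sigma^2}{2},\qquad a(x)=1-\kappa x,\qquad x_+=\frac{\epsilon}{\kappa},
\]
with $x_+=\infty$ if $\kappa=0$. Thus $x_+$ is the highest reputation that advertising can sustain without noise.

\subsection{Mathematical Formulation}

A seller chooses a progressively measurable excess rate $\mu_t\in[-\epsilon,\epsilon]$, positive for advertising and negative for processing. Her reputation follows
\[
dR_t=(\mu_t-\kappa R_t)\,dt+\sigma\,dB_t
\]
until the time $\tau_0$ at which it reaches $0$ and she leaves the market. If reputation $x$ commands the price $h(x)$, her value is
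\begin{equation}
\label{eq:V}
V(x)=\sup_\mu\ \mathbb E\Big[\int_0^{\tau_0}e^{-\rho t}(1-\mu_t)h(R_t)\,dt\ \Big|\ R_0=x\Big].
\end{equation}

Suppose that a continuum of sellers with independent noises use a measurable feedback $\mu(x)$, and that those who leave are replaced by newcomers without reputation. The stationary density $m$ of reputations is then given by
\begin{equation}
\label{eq:m}
Dm'=(\mu-\kappa x)m,\qquad \int_0^\infty m\,dx=1 .
\end{equation}
Indeed, the expected occupation density of a seller who enters at $r>0$ is proportional to $S(\min(r,x))\,m(x)$, where $S$ is the scale function with $S(0)=0$. After normalization it tends to $m$ as $r\downarrow0$. The price is
\begin{equation}
\label{eq:h}
h(x)=\varphi(F(x)),\qquad F(x)=\int_0^xm(s)\,ds .
\end{equation}
We call $\mu$ a \emph{stationary equilibrium}, or simply an equilibrium, if \eqref{eq:m} has a solution and $\mu$ is optimal in \eqref{eq:V}, from every initial reputation, for the price \eqref{eq:h}.

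The density attains its maximum at a point $x_0$ with $\kappa x_0\le\epsilon$, and $m(x_0+s)\ge m(x_0)\exp(-(2\epsilon s+\kappa s^2/2)/D)$ for $s\ge0$. The Mills ratio inequality $\int_0^\infty e^{-b_1s-b_2s^2/2}ds\ge1/(b_1+\sqrt{b_2})$ therefore gives
\begin{equation}
\label{eq:mbound}
Dm\le2\epsilon+\sqrt{\kappa D}.
\end{equation}

\subsection{Hamilton-Jacobi-Bellman Formulation}

We use the following standard facts on nondegenerate control in one dimension; see \cite[Chapter~1]{Krylov} and \cite[Section~IV.5]{FS}. For bounded Lipschitz $h$, the value $V$ is the unique bounded solution in $C^2[0,\infty)$ of
\begin{equation}
\label{eq:HJB}
\rho V=DV''-\kappa xV'+h+\epsilon|p|,\qquad p:=V'-h,\qquad V(0)=0 .
\end{equation}
A feedback with values in $[-\epsilon,\epsilon]$ is optimal from every initial point if and only if
\begin{equation}
\label{eq:opt}
\mu p=\epsilon|p|\quad\text{almost everywhere.}
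\end{equation}
So sellers advertise fully where $p>0$ and process fully where $p<0$. A \emph{switching point} is an isolated zero of $p$ at which $p$ changes sign.

Our prices are positive and increasing. Using the same control from two initial points shows that $V$ is nondecreasing, and so
\begin{equation}
\label{eq:Vbound}
0\le V\le\bar V:=(1+\epsilon)\varphi(1)/\rho,\qquad V'\ge0,\qquad p\ge-\varphi(1).
\end{equation}

\begin{theorem}
\label{thm:exist}
A stationary equilibrium exists for every $\sigma>0$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the set of $\mu\in L^\infty(0,\infty)$ with $|\mu|\le\epsilon$ and $\int_0^\infty(\mu+\epsilon)\,dx\le2\epsilon\bar V/\varphi(0)$. It is convex, and compact and metrizable in the weak-$*$ topology. On $\mathcal K$, the function $\exp(D^{-1}\int_0^x(\mu-\kappa s)\,ds)$ is bounded by a fixed multiple of $e^{-\epsilon x/D}$. Hence \eqref{eq:m} is solvable, and weak-$*$ convergence of $\mu$ implies uniform convergence of $h$, and then of $V$. On bounded intervals \eqref{eq:HJB} bounds $|V''|$ by a multiple of $1+|V'|$, so $p$ converges locally uniformly.

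Assign to $\mu$ the set of feedbacks which satisfy \eqref{eq:opt} for this $p$. This set is nonempty and convex, and the assignment has a closed graph. Each such feedback equals $-\epsilon$ almost everywhere outside $\{V'\ge\varphi(0)\}$, a set of measure at most $\bar V/\varphi(0)$, so it lies in $\mathcal K$. The Kakutani-Fan-Glicksberg theorem~\cite{Glicksberg} gives a fixed point.
\end{proof}

\begin{theorem}
\label{thm:large}
In any equilibrium, if $(1+\epsilon)h'<(\rho+\kappa)\varphi(0)$ on $[x_0,\infty)$, then $p'<0$ at every zero of $p$ in $[x_0,\infty)$. In particular, $p$ has at most one zero whenever
\begin{equation}
\label{eq:largenoise}
(1+\epsilon)\Big(\frac{4\epsilon}{\sigma^2}+\frac{\sqrt{2\kappa}}{\sigma}\Big)\max\varphi'<(\rho+\kappa)\varphi(0).
\end{equation}
\end{theorem}

\begin{proof}
We have $(\epsilon|p|)'=\mu p'$ almost everywhere. Differentiating \eqref{eq:HJB} and using \eqref{eq:m} gives
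\[
D(mV'')'=m\big[(\rho+\kappa)V'-(1-\mu)h'\big].
\]
On $[x_0,\infty)$ the right side is positive wherever $V'\ge\varphi(0)$. At a zero of $p$ with $p'\ge0$ we would have $V'\ge\varphi(0)$ and $V''\ge h'>0$. Both inequalities would persist to the right, and $V$ would be unbounded. The last assertion follows from \eqref{eq:mbound}, with $x_0=0$.
\end{proof}

\begin{remark}
For the values $A=1$, $C=0.15$, $\epsilon=0.02$ and $\kappa=0$ used in~\cite{BCC}, condition \eqref{eq:largenoise} reads $\rho\sigma^2>0.01224$. It holds for fourteen of the sixteen pairs $(\rho,\sigma)$ considered there. At those noise levels, competition does not create a second switching point.
\end{remark}

\section{Equilibrium Pricing under Small Noise}
\label{sec:price}

From now on, limits are taken along an arbitrary sequence $\sigma\to0$, with an arbitrary equilibrium for each $\sigma$. The letters $c,K$ denote positive constants which do not depend on $\sigma$ or on the equilibrium. Differential equations that contain $\mu$ hold almost everywhere.

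\subsection{Rescaled HJB Model}

The natural unit of reputation is $D$. Let a dot denote $D\,d/dx$, and put
\[
u=\frac pD,\qquad j=h',\qquad g=\frac{\rho V-ah}{D},\qquad z=j-g,\qquad k=(\rho+\kappa)h,\qquad \psi=\frac{\varphi''(F)}{\varphi'(F)^2}.
\]
Since $j=\varphi'(F)m$, we have $cm\le j\le Km$. Equations \eqref{eq:m}, \eqref{eq:HJB} and \eqref{eq:opt} become
\begin{equation}
\label{eq:sys}
\begin{aligned}
\dot u&=-z-(\mu-\kappa x)u, &\qquad \dot g&=k-aj+\rho Du,\\
\dot j&=(\mu-\kappa x)j+D\psi j^2, &\qquad \mu u&=\epsilon|u| .
\end{aligned}
\end{equation}
We also record that
\begin{equation}
\label{eq:aux}
D(mu)'=-mz,\qquad g(0)=-\varphi(0)/D .
\end{equation}
At a zero of $p$ we have $p'=-z$. Call a point $x\le x_+$ a \emph{peak} if $p(x)=0$ and $z(x)\ge0$. The peaks form a closed set. Let $\alpha$ be the first zero of $p$, and let $\beta$ be the supremum of the peaks. Finally, define
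\begin{equation}
\label{eq:H}
H(x)=\begin{cases}\varphi(0)(1-\kappa x)^{-1-\rho/\kappa},&\kappa>0,\\ \varphi(0)e^{\rho x},&\kappa=0,\end{cases}
\qquad\qquad x^*=\min\{H^{-1}(\varphi(1)),\,x_+\}.
\end{equation}
We refer to $[0,x^*]$ as the band. It ends below $x_+$ exactly when $\varphi(1)<H(x_+)$, which is automatic for $\kappa=0$.

\begin{theorem}
\label{thm:band}
For small $\sigma$ we have $p>0$ on $[0,\alpha)$, and $\alpha$ and $\beta$ are peaks. Moreover, as $\sigma\to0$:
\begin{itemize}
\item[$(i)$] $\alpha\to0$ and $\beta\to x^*$;
\item[$(ii)$] for each $\bar x<x_+$, the functions $u,j,g$ stay uniformly bounded on $[\alpha,\min(\beta,\bar x)]$;
\item[$(iii)$] $h\to\min\{H,\varphi(1)\}$ locally uniformly on $[0,x_+)$, and $\rho V\to aH$ locally uniformly on $(0,x^*)$;
\item[$(iv)$] if $x^*<x_+$, then $p<0$ on $(\beta,\infty)$ for small $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
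See Appendix~\ref{app:bounds}.
\end{proof}

\begin{remark}
The curve $H$ depends on $\varphi$ only through the lowest price. The distribution of reputations adjusts to it, and $F\to\varphi^{-1}(H)$ on $[0,x^*)$. The limiting value $aH/\rho$ is what a seller would earn without noise by holding her present reputation forever. In this sense every reputation in the band is optimal in the limit.
\end{remark}

\subsection{Reduced Model}

Suppose that $x_\sigma\to x_0<x_+$ and that $u,j,g$ are bounded at $x_\sigma$. Regard them as functions of $\xi=(x-x_\sigma)/D$. By \eqref{eq:m}, $j$ is bounded on compact sets of $\xi$. So are $u$ and $g$, which solve linear equations with bounded coefficients. In particular $x_\sigma/D\to\infty$, by \eqref{eq:aux}. Along a subsequence, $\mu$ converges weak-$*$ and $(u,j,g)$ converges locally uniformly on $\mathbb R$ to a solution of the reduced model
\begin{equation}
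\label{eq:red}
\dot u=-z-(\mu-\theta)u,\qquad \dot g=k-aj,\qquad \dot j=(\mu-\theta)j,\qquad \mu u=\epsilon|u| .
\end{equation}
Here the dot is $d/d\xi$, $z=j-g$, $j\ge0$ and $|\mu|\le\epsilon$, while $\theta=\kappa x_0\in[0,\epsilon)$, $a=1-\theta$ and $k>0$ are constants. The convergence of $u$ is locally in $C^1$, because $\mu u=\epsilon|u|$. We call such a limit a \emph{profile} at $x_\sigma$. The reduced model has the rest point $u=z=0$, $j=g=k/a$, with $\mu=\theta$.

\begin{theorem}
\label{thm:red}
A solution of \eqref{eq:red} which is bounded on $\mathbb R$ is at rest. A solution which is bounded on $(-\infty,\xi_0]$ and has $u(\xi_0)=z(\xi_0)=0$ is at rest on $(-\infty,\xi_0]$.
\end{theorem}

\begin{proof}
Put $P=ju$. Then $\dot P=-jz$ and $\dot z=(\mu-\theta)j+a(j-k/a)$. The derivative of $\epsilon|P|$ is $\mu\dot P$ almost everywhere, since $\dot P=0$ almost everywhere on $\{P=0\}$. Hence
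\[
\mathcal L=\tfrac12z^2+\epsilon|P|-\theta P-\tfrac12(g-k/a)^2
\qquad\text{satisfies}\qquad
\dot{\mathcal L}=a(j-k/a)^2 .
\]
On an interval where $j\equiv k/a$ we have $\mu=\theta$, so $u=0$ and then $z=0$. The solution is therefore at rest wherever $\mathcal L$ is constant.

If the solution is bounded on a half-line, then $j-k/a$ is square integrable and Lipschitz there, and tends to $0$. Every limit of translates toward that end has $j\equiv k/a$ and is at rest. Thus $\mathcal L\to0$ at that end. In the first case of the theorem this gives $\mathcal L\equiv0$. In the second, $\mathcal L(-\infty)=0$ and $\mathcal L(\xi_0)\le0$, so $\mathcal L\equiv0$ on $(-\infty,\xi_0]$.
\end{proof}

It follows that for every $\delta>0$ and $\bar x<x_+$ there is $L>0$ such that, for small $\sigma$,
\begin{equation}
\label{eq:near}
|u|+|z|+|g-k/a|\le\delta\qquad\text{on }[\alpha+LD,\ \min(\beta-LD,\bar x)].
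\end{equation}
Otherwise the inequality fails at points $x_\sigma\le\bar x$ with $(x_\sigma-\alpha)/D\to\infty$ and $(\beta-x_\sigma)/D\to\infty$. By Theorem~\ref{thm:band}$(ii)$, applied with a larger $\bar x$, a profile at these points is bounded on $\mathbb R$. It is not at rest, contrary to Theorem~\ref{thm:red}.

\section{Switching Results}
\label{sec:switch}

Estimate \eqref{eq:near} says that sellers in the band are nearly indifferent. We now measure how far they are from exact indifference.

\subsection{Switching Results near the Rest Point}

Where $g>0$, define
\begin{equation}
\label{eq:E}
\nu=\kappa x-a+\frac kg-D\psi g,\qquad P=ju,\qquad E=\tfrac12z^2+\epsilon|P|-\nu P=\tfrac12z^2+(\mu-\nu)P .
\end{equation}
From \eqref{eq:sys} we obtain
\begin{equation}
\label{eq:z}
\dot z=j(\mu-\nu)+\Big(\frac kg+D\psi j\Big)z-\rho Du,\qquad \dot P=-jz+D\psi jP .
\end{equation}
Thus $\nu$ is the effort that would be used on an interval of exact indifference. Differentiating $E$ gives
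\begin{equation}
\label{eq:Edot}
\dot E=\Big(\frac kg+D\psi j\Big)z^2-\rho Duz+D\psi j(\mu-\nu)P-\dot\nu P .
\end{equation}
As long as $u,j,g$ and $1/g$ are bounded and $x\le x_+$, assumption \eqref{eq:phi} gives
\begin{equation}
\label{eq:nudot}
\dot\nu=-k\dot g/g^2+O(D).
\end{equation}
These formulas also hold for the reduced model, with $D=0$ and with $\theta$ in place of $\kappa x$. In that model, near a point where $j,g>0$ and $|\nu|<\epsilon$, the function $E$ is comparable to $z^2+|u|$ and $|\dot E|\le KE$. Gronwall's inequality then gives the following property of \eqref{eq:red}:
\begin{equation}
\label{eq:stick}
\text{if $u=z=0$ at a point where $g>0$ and $|\nu|<\epsilon$, then $u=z=0$ near that point.}
\end{equation}

\begin{theorem}
\label{thm:inside}
Fix $\bar x<x_+$, let $\delta$ be sufficiently small, and let $D\le\delta$. Let $J\subset[0,\bar x]$ be a compact interval on which $|u|+|z|+|g-k/a|\le\delta$. Then $E$ is comparable to $z^2+|u|$ on $J$, and either $E\equiv0$ on $J$ or $E>0$ on $J$. In the second case,
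\begin{equation}
\label{eq:rate}
D\ln\frac{E(x')}{E(x)}=\frac23\int_x^{x'}a(s)\,ds+O(\delta)\qquad(x,x'\in J),
\end{equation}
all zeros of $p$ in $J$ are simple, and their number $n$ satisfies
\begin{equation}
\label{eq:count}
c\int_J\frac{dx}{D\sqrt E}-1\le n\le K\int_J\frac{dx}{D\sqrt E}+1 .
\end{equation}
The constants may depend on $\bar x$, but not on $\delta$.
\end{theorem}

\begin{proof}
On $J$ we have $j=k/a+O(\delta)$, $k/g=a+O(\delta)$, $\nu=\kappa x+O(\delta)$ and $\dot\nu=O(\delta)$. Since $\kappa\bar x<\epsilon$, it follows that $E$ is comparable to $z^2+|u|$, and that $|uz|+u^2\le K\delta E$. Equations \eqref{eq:sys}, \eqref{eq:z} and \eqref{eq:Edot} give
\[
\dot E=az^2+O(\delta)E,\qquad D(uz)'=-z^2+(\mu-\nu)P+O(\delta)E .
\]
Therefore $G=E+\frac23auz=(1+O(\delta))E$ satisfies
\[
\dot G=\tfrac13az^2+\tfrac23a(\mu-\nu)P+O(\delta)E=\big(\tfrac23a+O(\delta)\big)G .
\]
This proves the dichotomy and \eqref{eq:rate}. It also shows that $E$ changes by at most a bounded factor over a distance $O(D)$.

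Suppose $E>0$. At a zero of $p$ we have $|p'|=|z|=\sqrt{2E}>0$, so the zeros are simple and divide $J$ into at most $n+1$ arcs. On each arc $\mu$ is constant and equal to $\pm\epsilon$. By \eqref{eq:z}, $\dot z$ has a constant sign there and $c\le|\dot z|\le K$. The length of an arc is thus at most $KD\sup|z|$. In particular $E$ is constant on it up to a bounded factor, and its length is at most $KD\sqrt E$. On each of the $n-1$ arcs between consecutive zeros, $z$ has opposite signs at the two ends, so the length is also at least $cD\sqrt E$. Summing over the arcs gives \eqref{eq:count}.
\end{proof}

\subsection{Switching Results for the Full Model}

For $0\le x\le x^*$ put
\[
I(x)=\frac23\int_x^{x^*}(1-\kappa s)\,ds .
\]
Let $N[x,x']$ be the number of switching points in $[x,x']$, and let $N$ be their total number.

\begin{theorem}
\label{thm:main}
Let $\rho>0$, $\kappa\ge0$ and $0<\epsilon<1$, and let $\varphi$ satisfy \eqref{eq:phi}. If $\kappa>0$, assume that $\varphi(1)\ne H(x_+)$. Choose any stationary equilibrium for each $\sigma$.
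\begin{itemize}
\item[$(i)$] If $0\le x<x'<x^*$, then $p$ has finitely many zeros in $[x,x']$ for small $\sigma$, and
\[
\lim_{\sigma\to0}\sigma^2\ln N[x,x']=I(x).
\]
\item[$(ii)$] Suppose that $x^*<x_+$, that is, $\kappa=0$ or $\varphi(1)/\varphi(0)<(1-\epsilon)^{-1-\rho/\kappa}$. Then for small $\sigma$ the function $p$ has finitely many zeros in $[0,\infty)$, so that $|\mu|=\epsilon$ almost everywhere, and
\[
\lim_{\sigma\to0}\sigma^2\ln N=I(0)=
\begin{cases}
\dfrac1{3\kappa}\bigg[1-\Big(\dfrac{\varphi(0)}{\varphi(1)}\Big)^{2\kappa/(\rho+\kappa)}\bigg],&\kappa>0,\\[3mm]
\dfrac2{3\rho}\ln\dfrac{\varphi(1)}{\varphi(0)},&\kappa=0 .
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use the three lemmas of Appendix~\ref{app:ends}. Fix $\eta\in(0,I(0))$. Take $\bar x\in(x',x_+)$, with $\bar x>x^*$ if $x^*<x_+$. For a small $\delta$, let $L$ be as in \eqref{eq:near}, and put
\[
\hat x=\min(\beta-LD,\bar x),\qquad \Omega=[\alpha+LD,\hat x].
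\]
Theorem~\ref{thm:inside} applies on $\Omega$, and $E(\hat x)\le K$.

If $x^*<x_+$, then $\hat x=\beta-LD\to x^*$, and Lemma~\ref{lem:top} bounds $E(\hat x)$ below by a positive constant. If $x^*=x_+$, then $\hat x=\bar x$ for small $\sigma$, and Lemma~\ref{lem:top2} gives $D\ln E(\hat x)\ge-K_1(x_+-\bar x)$, with $K_1$ independent of $\bar x$. In both cases $E>0$ on $\Omega$. In the second case choose $\bar x$ close to $x_+$, and then in either case choose $\delta$ small. Since $\sigma^2=2D$, equation \eqref{eq:rate} gives, for small $\sigma$,
\begin{equation}
\label{eq:logE}
\big|\sigma^2\ln E+2I\big|\le\eta\qquad\text{on }\Omega .
\end{equation}

The function $I$ is continuous and decreasing, and $\Omega\cap[x,x']$ tends to $[x,x']$. By \eqref{eq:count} and \eqref{eq:logE}, the number $n$ of zeros in $\Omega\cap[x,x']$ satisfies $|\sigma^2\ln n-I(x)|\le\eta$ for small $\sigma$, provided $\eta<I(x)$. All of these zeros are switching points. The same estimate holds for the whole of $\Omega$, with $I(0)$ in place of $I(x)$.

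It remains to bound the number of zeros outside $\Omega$. By \eqref{eq:logE}, $E(\alpha+D\xi)\to0$ for each fixed $\xi\ge L$. Lemma~\ref{lem:bottom} then shows that $[0,\alpha+LD]$ contains at most $\exp((I(0)+\eta)/\sigma^2)$ zeros for small $\sigma$. As $\eta$ is arbitrary, $(i)$ follows. If $x^*<x_+$, the number of zeros in $[\beta-LD,\beta]$ is bounded by Lemma~\ref{lem:top}, and there are none beyond $\beta$ by Theorem~\ref{thm:band}$(iv)$. This proves $(ii)$. The value of $I(0)$ follows from $H(x^*)=\varphi(1)$.
\end{proof}

\begin{remark}
\label{rem:duty}
On compact subsets of $(0,x^*)$ the density is bounded above and below, by \eqref{eq:near}. Hence $\mu-\kappa x=D(\ln m)'$ tends to $0$ weak-$*$. Under the hypotheses of Theorem~\ref{thm:main}, the advertising intervals therefore fill a limiting fraction $(\epsilon+\kappa x)/(2\epsilon)$ of the reputations near $x$. As $\sigma\to0$, knowing a reputation inside the band to any fixed accuracy does not reveal whether the seller is advertising or processing. Her incentive is very small, since \eqref{eq:logE} gives $|p(x)|\le\exp(-(2I(x)-o(1))/\sigma^2)$.
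\end{remark}

\begin{remark}
The oscillation comes from the payoff $(1-\mu)h$ of~\cite{BCC}, in which the cost of advertising is proportional to the current price. This is what places $j=h'$ in the equation for $u$. Across an interval where sellers advertise, their density grows. The price then rises more steeply, until it overtakes the marginal value $V'$ and they switch. Across the next interval the reverse happens.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have closed the online seller model of~\cite{BCC} by letting market share be a seller's rank among her competitors. Stationary equilibria have at most one switching reputation when the noise is large. When it is small, and apart from one borderline premium, they have exponentially many. We determined the exponent on every compact part of $[0,x^*)$, and for the whole market when $x^*<x_+$. It depends on the price function only through the ratio of the highest price to the lowest.

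Our results hold for every stationary equilibrium, but we have not decided whether the equilibrium is unique. We have not counted the switching points in the borderline case $\varphi(1)=H(x_+)$, nor near and above $x_+$ when $\varphi(1)>H(x_+)$. In view of Remark~\ref{rem:duty}, we expect a small switching cost or a strictly convex cost of effort to remove the finest intervals, and it would be useful to know how many survive. It is also open whether equilibria on a long finite horizon approach the stationary ones.

\appendix
\section{A Priori Bounds and the Limiting Price}
\label{app:bounds}

\subsection{Bounds at the Peaks}

\begin{lemma}
\label{lem:forward}
Let $K_0=2(\rho+\kappa)\varphi(1)/\epsilon$. For small $\sigma$, if $\kappa x\le(1+\epsilon)/2$ and $p(x)\le0$, then
\[
v(x):=g(x)+(\epsilon+\kappa x)u(x)\ge-K_0 .
\]
In particular $p(0)>0$.
\end{lemma}

\begin{proof}
Where $u\le0$, $v<-K_0$ and $\kappa x\le1$, the system \eqref{eq:sys} gives
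\[
\dot u=v-j<v,\qquad \dot v=k-aj+(\rho+\kappa)Du+(\epsilon+\kappa x)\dot u\le k+\epsilon v\le\tfrac12\epsilon v .
\]
If the assertion fails at $x$, the inequalities $u\le0$ and $v<-K_0$ therefore persist on an interval of fixed length to the right of $x$. On this interval $p'(s)=\dot u(s)\le-K_0\exp(\epsilon(s-x)/(2D))$. For small $D$ this contradicts $p\ge-\varphi(1)$. The last assertion follows from \eqref{eq:aux}.
\end{proof}

\begin{lemma}
\label{lem:arc}
Fix $x_0<x_+$. For small $\sigma$, the function $p$ is not positive throughout $(x_0,x_+)$.
\end{lemma}

\begin{proof}
If $\kappa=0$, this holds because $V$ is bounded. Let $\kappa>0$, and suppose the contrary along a sequence. Then $Dm'=(\epsilon-\kappa x)m$ on $(x_0,x_+)$, so \eqref{eq:mbound} shows that $m\to0$ locally uniformly there. Along a subsequence, $h$ tends to a constant $h_0$ on this interval, and by Helly's theorem $V$ converges pointwise to a bounded function $V_0$. In the sense of distributions, \eqref{eq:HJB} gives
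\[
(\epsilon-\kappa x)V_0'=\rho V_0-(1-\epsilon)h_0,\qquad V_0'\ge\varphi(0).
\]
Hence $V_0'$ is a positive multiple of $(\epsilon-\kappa x)^{-1-\rho/\kappa}$. This is not integrable at $x_+$, a contradiction.
\end{proof}

By these two lemmas, $p>0$ on $[0,\alpha)$ and $\alpha<x_+$ for small $\sigma$. So $\alpha$ is a peak, and $m$ increases on $[0,\alpha]$. On a subinterval of $[0,x_+]$ without peaks, $p'>0$ at every zero. There $p$ is first negative and then positive, where either part may be empty, and $m$ first decreases and then increases. Consequently,
\begin{equation}
\label{eq:maxpeak}
\text{on $[0,\beta]$, the density $m$ is bounded by its maximum over the peaks.}
\end{equation}
This maximum is attained, since the peaks form a closed set and $m\to0$ at infinity.

\begin{lemma}
\label{lem:peak}
For small $\sigma$, we have $j\le K$ and $|g|\le K$ at all peaks.
\end{lemma}

\begin{proof}
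At a peak $-K_0\le g\le j$, so it suffices to bound $j$. Let $x_\sigma$ maximize $m$ over the peaks, and suppose that $J_\sigma=j(x_\sigma)\to\infty$ along a sequence. As functions of $\xi=(x-x_\sigma)/D$, put
\[
(\hat u,\hat\jmath,\hat g)=(u,j,g)/J_\sigma,\qquad M=m/m(x_\sigma).
\]
At $\xi=0$ we have $\hat u=0$ and $-K_0/J_\sigma\le\hat g\le1$. By \eqref{eq:m}, \eqref{eq:mbound} and \eqref{eq:sys}, the functions $\ln M$ and $\ln\hat\jmath$ are locally equi-Lipschitz, and $\hat u,\hat g$ are locally bounded. Pass to a subsequence along which $\kappa x_\sigma\to\theta\in[0,\epsilon]$, these functions converge locally uniformly, and $\mu$ converges weak-$*$. With $a=1-\theta$, the limit satisfies
\[
\dot M=(\mu-\theta)M,\qquad \dot{\hat g}=-a\hat\jmath,\qquad \dot{\hat u}=\hat g-\hat\jmath-(\mu-\theta)\hat u,\qquad \mu\hat u=\epsilon|\hat u|,
\]
and $cM\le\hat\jmath\le KM$. Thus $\hat g$ is strictly decreasing, and $\hat g(0)\ge0$. The limit is defined on all of $\mathbb R$: at a finite left endpoint, \eqref{eq:aux} and \eqref{eq:mbound} would give $\hat g<0$. By \eqref{eq:maxpeak}, $M\le1$ for $\xi\le0$. By Lemma~\ref{lem:forward},
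\begin{equation}
\label{eq:limforward}
\hat g+(\epsilon+\theta)\hat u\ge0\qquad\text{wherever }\hat u<0 .
\end{equation}

We first note that $\hat g(0)>0$. Otherwise $\hat g\le-c$ for $\xi\ge1$. Since $(\mu-\theta)\hat u\ge0$, the function $\hat u$ would then become negative, contrary to \eqref{eq:limforward}.

Now put $\omega=\hat u-\hat g/a$. A direct calculation gives
\[
\frac{d}{d\xi}(M\omega)=\frac{(1-\mu)M\hat g}{a},
\]
which is positive for $\xi\le0$. Hence
\begin{equation}
\label{eq:Momega}
M\omega\le-\hat g(0)/a<0\qquad\text{for }\xi\le0 .
\end{equation}

Suppose that $M$ is integrable on $(-\infty,0]$. Then $\hat g$ is bounded there, and $\omega$ is bounded below by \eqref{eq:limforward}. Also $M\to0$ at $-\infty$. This contradicts \eqref{eq:Momega}.

So $M$ is not integrable, and $\hat g\to+\infty$ at $-\infty$, while $\hat\jmath$ stays bounded. Far to the left, $\dot{\hat u}>0$ at every zero of $\hat u$, so $\hat u$ has a constant sign near $-\infty$. If it is negative, then $\dot M=-(\epsilon+\theta)M$, contrary to $M\le1$. If it is positive and $\theta<\epsilon$, then $M$ is integrable. If it is positive and $\theta=\epsilon$, then $\dot{\hat u}=\hat g-\hat\jmath\to+\infty$, which forces $\hat u\to-\infty$. Every case is contradictory.
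\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}

\emph{Gaps between peaks.} Let $x'<x''$ be peaks with no peak between them, and put $\Delta=h(x'')-h(x')$. On the part of the gap where $p<0$, Lemma~\ref{lem:peak} and \eqref{eq:m} give $m(x)\le Ke^{-\epsilon(x-x')/D}$. On the part where $p>0$, they give
\begin{equation}
\label{eq:posarc}
m(x)\le K\exp\Big(-\frac1D\int_x^{x''}(\epsilon-\kappa s)\,ds\Big).
\end{equation}
Thus $\Delta=O(\sqrt D)$ always, and $\Delta=O(D)$ if $\epsilon-\kappa x''$ is bounded away from $0$.

We have $(Dg)'=\rho V'+\kappa h-aj$, where $\rho V'+\kappa h\ge0$, and $Dg=O(D)$ at both ends of the gap. It follows that
\[
\int_{x'}^{x''}(\rho V'+\kappa h)\,dx\le\Delta+KD,\qquad |Dg|\le\Delta+KD\quad\text{on }[x',x''].
\]
Lemma~\ref{lem:forward} now gives $p\ge-K(\Delta+D)$, so $V'\ge\varphi(0)/2$ on the gap for small $\sigma$. Therefore $x''-x'\le K(\Delta+D)$. In particular all gaps have length $o(1)$. For those which start below a fixed $\bar x<x_+$, we then get $\Delta=O(D)$, length $O(D)$ and $|g|\le K$. On these gaps $j\le K$ by \eqref{eq:maxpeak}, and $u$ is bounded by Gronwall's inequality, since $u(x')=0$. This proves $(ii)$.

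\emph{The first zero.} Estimate \eqref{eq:posarc} holds on $[0,\alpha]$ with $x''=\alpha$. Hence $h(\alpha)\to\varphi(0)$, and
\begin{equation}
\label{eq:Valpha}
\rho V(\alpha)=a(\alpha)h(\alpha)+O(D)\le\varphi(0)+o(1).
\end{equation}
On $(0,\alpha)$ we have $V'\ge\varphi(0)$, so $\alpha\le\bar V/\varphi(0)$, and \eqref{eq:HJB} gives $\rho V\ge DV''+a\varphi(0)$. Suppose that $\alpha\to\alpha_0>0$ along a subsequence, and let $V_0$ be a pointwise limit of $V$. Then $\rho V_0\ge a\varphi(0)$ almost everywhere on $(0,\alpha_0)$, and $V_0(x)-\varphi(0)x$ is nondecreasing there. Thus $\liminf\rho V(\alpha)\ge(1+\rho\alpha_0)\varphi(0)$, contrary to \eqref{eq:Valpha}. So $\alpha\to0$.

\emph{The price.} Put $U=\rho V/a$. On a bounded subinterval of $[0,x_+]$ on which $u$ and $g$ are bounded,
\begin{equation}
\label{eq:U}
h=U+O(D),\qquad U'=\frac{\rho+\kappa}{a}\,U+O(D).
\end{equation}
The function $H$ solves $H'=(\rho+\kappa)H/a$ with $H(0)=\varphi(0)$. By $(ii)$ and the previous step, $h-H\to0$ uniformly on $[0,\min(\beta,\bar x)]$ for every $\bar x<x_+$. Since $h\le\varphi(1)$, we get $\limsup\beta\le x^*$. In particular $\beta$ is finite, and is a peak.

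\emph{The last peak.} Suppose that $\beta\to\beta_0<x_+$ along a subsequence. There is $\gamma\in[\beta,x_+]$ with $p<0$ on $(\beta,\gamma)$ and $p>0$ on $(\gamma,x_+)$. If $\kappa=0$, then $\gamma=\infty$ because $V$ is bounded. If $\kappa>0$, then $\gamma\to x_+$ by Lemma~\ref{lem:arc}. On $[\beta,\gamma)$ we have $m(x)\le Ke^{-\epsilon(x-\beta)/D}$. For $\kappa>0$ and $x\ge\gamma$,
\[
m(x)\le m(\gamma)\exp\Big(\frac{\kappa(x_+-\gamma)^2-\kappa(x-x_+)^2}{2D}\Big)\le K\exp\Big(-\frac cD-\frac{\kappa(x-x_+)^2}{2D}\Big).
\]
Hence $F(\beta)\to1$, so $H(\beta_0)=\varphi(1)$ and $\beta_0=x^*$. If instead $\beta\to x_+$, then $x^*=x_+$ by the previous step. This proves $(i)$, and $(iii)$ follows from \eqref{eq:U} and the monotonicity of $h$.

Finally, let $x^*<\bar x<x_+$. The last estimates show that $p<0$ on $(\beta,\bar x]$ for small $\sigma$, and that $h'\to0$ uniformly on $[\bar x,\infty)$. A first zero of $p$ beyond $\bar x$ would have $p'\ge0$, which Theorem~\ref{thm:large} excludes. This proves $(iv)$. \qed

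\section{The Two Ends of the Band}
\label{app:ends}

In this appendix $\delta$ is small enough for Theorem~\ref{thm:inside}, and $L$ is as in \eqref{eq:near}. The constants in Lemmas~\ref{lem:top} and~\ref{lem:bottom} may depend on $L$.

\subsection{The Upper End}

\begin{lemma}
\label{lem:top}
Suppose that $x^*<\bar x<x_+$. For small $\sigma$, we have $E(\beta-LD)\ge c$, and $p$ has at most $K$ zeros in $[\beta-LD,\beta]$.
\end{lemma}

\begin{proof}
Consider any profile at $\beta$. By Theorem~\ref{thm:band}, it is bounded on $(-\infty,0]$ and has $\mu=-\epsilon$ on $(0,\infty)$. Suppose that $u=z=0$ at some $\xi_0\le0$. By Theorem~\ref{thm:red} the profile is at rest at $\xi_0$. By \eqref{eq:stick}, and because $\dot g=k-ag$ while $z=0$, it then stays at rest for all $\xi\ge\xi_0$. This forces $\mu=\theta\ne-\epsilon$, a contradiction.

Thus $u$ and $z$ have no common zero on $[-L,0]$ in any profile at $\beta$. If $E(\beta-LD)\to0$ along a sequence, a profile would have such a zero at $-L$. If the number of zeros were unbounded, the $C^1$ convergence of $u$ would give a point with $u=\dot u=0$, and hence with $z=0$.
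\end{proof}

\begin{lemma}
\label{lem:top2}
Suppose that $\kappa>0$ and $\varphi(1)>H(x_+)$. There is $K_1$ such that, for every $\bar x\in(0,x_+)$, we have $D\ln E(\bar x)\ge-K_1(x_+-\bar x)$ for all sufficiently small $\sigma$.
\end{lemma}

\begin{proof}
The numbered constants in this proof depend only on $\rho,\kappa,\epsilon$ and $\varphi$. Put $w=g-k/a$. Then
\[
\dot w+aw=-az+\rho Du-D(k/a)' .
\]
If $x\le x_+$, $|z|\le D\le1$, $|u|\le1$ and $|w|\le1$, the right side is at most $K_2D$ in absolute value. Put $K_3=2K_2/(1-\epsilon)$, and consider the conditions
\begin{equation}
\label{eq:boot}
|z|\le D,\qquad |u|\le1,\qquad |w|\le K_3D .
\end{equation}
They hold strictly at $\bar x$ for small $\sigma$. Indeed, \eqref{eq:near} and Theorem~\ref{thm:inside}, applied with a larger $\bar x$, show that $u$ and $z$ are $O(e^{-c/D})$ and $|w|\le1$ on $[\bar x/2,\bar x]$. The bound on $w(\bar x)$ follows by integrating its equation, since $a\ge1-\epsilon$.

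While \eqref{eq:boot} holds, $j$ and $g$ are bounded above and below, $\nu=\kappa x+O(D)$, and $\dot\nu=O(D)$ by \eqref{eq:nudot}. Choose $K_4$ so large that $\epsilon-|\nu|\ge D$ for $x\le x^\dagger:=x_+-K_4D$. There $E\ge\frac12z^2+D|P|$, and \eqref{eq:Edot} gives $\dot E\le K_5E$.

Let $K_1=K_5+1$, and suppose that the assertion fails along a sequence. To the right of $\bar x$, as long as \eqref{eq:boot} holds and $x\le x^\dagger$, we then have $E\le\exp(-(x_+-\bar x)/D)$. For small $D$ this keeps the first two inequalities of \eqref{eq:boot} strict, and the equation for $w$ keeps the third strict. So \eqref{eq:boot} holds on all of $[\bar x,x^\dagger]$.

By \eqref{eq:U}, it follows that $h(x^\dagger)\to H(x_+)$. On the other hand $m(x^\dagger)\le K$, so \eqref{eq:m} gives $m(x)\le K\exp(-\kappa(x-x_+)^2/(2D))$ for $x\ge x^\dagger$. Thus $F(x^\dagger)\to1$ and $h(x^\dagger)\to\varphi(1)$, a contradiction.
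\end{proof}

\subsection{The Lower End}

\begin{lemma}
\label{lem:bottom}
Suppose that $E_L:=E(\alpha+LD)>0$, and that $E(\alpha+D\xi)\to0$ for each fixed $\xi\ge L$. Then for small $\sigma$ the function $p$ has at most $K+KE_L^{-1/2}$ zeros in $[0,\alpha+LD]$.
\end{lemma}

\begin{proof}
\emph{The profile at $\alpha$.} Any such profile has $\theta=0$, $a=1$, $k=(\rho+\kappa)\varphi(0)$ and $u(0)=0$. On $(-\infty,0)$ it has $u\ge0$ and $\mu=\epsilon$. By \eqref{eq:near} and the hypothesis, $j(L)>0$ and $u=z=0$ on $[L,\infty)$. So $j>0$ everywhere.

On an interval where $u=0$ we have $z=0$, $j=g$ and, by \eqref{eq:z}, $\mu=\nu=k/j-1$. This is incompatible with $\mu=\epsilon$ and $\dot j=\epsilon j$. The maximal half-line $[\xi_0,\infty)$ on which $u=0$ therefore has $\xi_0\ge0$. On it $|\nu|\le\epsilon$, and \eqref{eq:stick} shows that $\nu(\xi_0)=\pm\epsilon$.

Suppose that $\nu(\xi_0)=\epsilon$. Then $j(\xi_0)=k/(1+\epsilon)$ and $\dot g(\xi_0)=k-j(\xi_0)>0$, so $\nu>\epsilon$ just to the left of $\xi_0$. There \eqref{eq:z} gives $\dot z<(k/g)z$, hence $z>0$. Since $\dot P=-jz$, also $u>0$. As long as $u$ stays positive to the left, we have $\dot j=\epsilon j$, so $j<k/(1+\epsilon)$ and $\dot z=(1+\epsilon)j-k<0$. Thus $z$ and $P$ keep growing to the left, and $u>0$ on $(-\infty,\xi_0)$.

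If $\nu(\xi_0)=-\epsilon$, the same argument with the inequalities reversed gives $j>k/(1-\epsilon)$, $z<0$ and $u<0$ on $(-\infty,\xi_0)$. This is impossible. So $\nu(\xi_0)=\epsilon$, and $u(0)=0$ forces $\xi_0=0$. On $[0,L]$ the profile is therefore
\[
u=z=0,\qquad j=g=k\Big(1-\frac{\epsilon}{1+\epsilon}e^{-\xi}\Big),\qquad \nu=\frac kg-1 .
\]

\emph{Counting the zeros.} Return to the equilibrium, in the variable $\xi=(x-\alpha)/D\in[0,L]$. By the convergence to this profile and \eqref{eq:nudot}, for small $\sigma$ we have
\[
j,g\ge c,\qquad \nu>0,\qquad \dot\nu\le-c,\qquad |\dot z|\le K,\qquad \nu(L)\le\epsilon-c .
\]
Let $\xi_1$ be the first point of $[0,L]$ at which $\nu\le\epsilon$.

There are at most two zeros in $[0,\xi_1]$. To see this, note that $z\le0$ at the left end of an arc on which $u>0$. By \eqref{eq:z} and $\nu>\epsilon$, we have $z<0$ along that arc up to $\xi_1$, so $mu$ increases by \eqref{eq:aux} and cannot return to $0$. Thus $u\le0$ between the first and last zeros in $[0,\xi_1]$. At an intermediate zero we would have $u=z=0$, and \eqref{eq:z} would give $\dot z\le-c'<0$ nearby. Then $u>0$ just to its right, a contradiction.

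On $(\xi_1,L]$ put $d=\epsilon-\nu$. Then $\dot d\ge c$, $d\ge c(\xi-\xi_1)$ and $E\ge\frac12z^2+d|P|$. For small $\sigma$, \eqref{eq:Edot} gives
\[
\dot E\le KE+(\dot d+KD)|P|\le\Big(K+\frac32\,\frac{\dot d}{d}\Big)E .
\]
Integrating back from $L$, we obtain $E\ge cE_L(\xi-\xi_1)^{3/2}$. Let $\xi_1+s<\xi_1+t$ be two zeros in $(\xi_1,L]$. By \eqref{eq:aux} and Rolle's theorem, $z$ vanishes between them, while $|z|=\sqrt{2E}$ at $\xi_1+t$. Since $|\dot z|\le K$, it follows that $t-s\ge c\sqrt{E_L}\,t^{3/4}$, and hence
\[
t^{1/4}-s^{1/4}\ge\frac{t-s}{4t^{3/4}}\ge c\sqrt{E_L}.
\]
So $(\xi_1,L]$ contains at most $1+KE_L^{-1/2}$ zeros. There are no zeros below $\alpha$, and the lemma follows.
\end{proof}

\end{document}
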